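# A Short Proof of Logarithmic Regret Guarantees for Exact and Sampled Forecast Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts can be blended online so that their cumulative CRPS exceeds that of the best fixed mixture by only a logarithmic amount. The existing proof discretizes the score, estimates a matrix quadratic form, and then tracks the error of a Monte Carlo implementation round by round. We give a short, self-contained proof that needs none of these steps. The Monte Carlo algorithm is the exact algorithm started from a different prior, so one inequality covers both, and the sampling enters only through a single average of independent numbers in $[0,1]$. We recover all four bounds of the original theorem with explicit constants. The same argument reduces the sufficient sample size from exponential to polynomial in the horizon.

## 1 Introduction & Context

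When several weather models issue predictive distributions, a mixture of them often scores better than any one alone. The best weights are known only in hindsight, and the cost of learning them online is called the *regret*. Anonymous (2026, Theorem 1), which we call the source paper, bounds this cost for the continuous ranked probability score (CRPS). With $N$ models, $T$ rounds and observations in $[a,b]$, the leading term is $\frac{(b-a)(N-1)}{2}\ln T$, and it halves if a best mixture is interior. Both bounds are stated for an algorithm that integrates over all mixtures, and again, in probability, for one that samples them. The first bound for exact integration also appears in Dhanuka et al. (2026).

The source paper analyses the sampled algorithm by showing that its forecasts stay close to the exact ones. We never compare the two sets of forecasts. Both algorithms are instances of the aggregating algorithm of Vovk (1990), whose regret is controlled by one integral against its prior. We bound that integral by shrinking the simplex, and its sampled version by Chebyshev's inequality. This plan comes from the work of Blum & Kalai (1999) on portfolios. Beyond elementary calculus and integration, the proof uses only the inequalities of Jensen and Chebyshev.

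Section 2 fixes the setting and states the theorem. Section 3 compares the argument with earlier ones, and Section 4 concludes. The complete proof is in Appendix A.

## 2 Problem Formulation & Theoretical Results

**Forecasts and observations.** Fix integers $N,T\ge1$ and reals $a<b$, and put $D=b-a$ and $\eta=2/D$. In round $t\in[T]$, each expert $n\in[N]$ announces the CDF $F_{n,t}$ of a distribution on $[a,b]$. The learner then announces its own CDF, and $y_t\in[a,b]$ is revealed. As in the source paper, the expert forecasts and observations are arbitrary fixed sequences.

Let $\Theta=\{p\in[0,1]^N:\sum_np_n=1\}$, and let $\pi$ be the uniform probability measure on $\Theta$. The mixture with weights $p$ is $F_t^{(p)}=\sum_np_nF_{n,t}$.

**Loss.** The score of a forecast, and the cumulative score of a mixture, are

$$\mathrm{CRPS}(F,y)=\int_a^b\big(F(z)-\mathbf 1\{z\ge y\}\big)^2dz\in[0,D],\qquad S_t(p)=\sum_{s=1}^t\mathrm{CRPS}(F_s^{(p)},y_s).\tag{1}$$

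**Algorithms.** Given a probability measure $\mu$ on $\Theta$, called the *prior*, let $\nu_t$ be the probability measure proportional to $e^{-\eta S_{t-1}(p)}\,d\mu(p)$. The learner predicts

$$\hat F_t(z)=\frac12-\frac14\ln\frac{\int_\Theta \exp\big(-2F_t^{(p)}(z)^2\big)\,d\nu_t(p)}{\int_\Theta \exp\big(-2(1-F_t^{(p)}(z))^2\big)\,d\nu_t(p)}.\tag{2}$$

Its cumulative loss and its regret are

$$L_t=\sum_{s=1}^t\mathrm{CRPS}(\hat F_s,y_s),\qquad \mathrm{Reg}(\mu)=L_T-\min_{p\in\Theta}S_T(p).$$

Normalizing constants cancel in (2), so the two algorithms of the source paper are the following special cases.

> **Algorithm 1 (exact).** Use (2) with $\mu=\pi$. Write $\mathrm{Reg}_T=\mathrm{Reg}(\pi)$.
>
> **Algorithm 2 (sampled).** Before round 1, draw $v_1,\dots,v_{\mathsf M}$ independently from $\pi$. Use (2) with $\mu=\pi_{\mathsf M}=\frac1{\mathsf M}\sum_j\delta_{v_j}$. Write $\mathrm{Reg}_{\mathsf M,T}=\mathrm{Reg}(\pi_{\mathsf M})$.

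**Theorem 1 (Regret bound).** *Let $p^*$ minimize $S_T$ over $\Theta$. Take $k=1$, or take $k=2$ if every coordinate of $p^*$ is positive. Set*

$$B=\frac{D(N-1)}{2k}\ln T+2D.$$

*Then $\mathrm{Reg}_T\le B$, and for every integer $\mathsf M\ge1$,*

$$\mathbb P\big(\mathrm{Reg}_{\mathsf M,T}>B\big)\le\frac4{\mathsf M}\min\big\{e^{2T},\ e^2\,T^{(N-1)/k}\big\}.\tag{3}$$

*Moreover, for every $\epsilon>0$,*

$$\mathbb P\Big(\sqrt{(\mathrm{Reg}_{\mathsf M,T})_+}\le\sqrt B+\epsilon\Big)\ge1-\frac{4D\,T^2e^{4T}}{\mathsf M\min\{\epsilon^2,\frac{\epsilon^4}{4TD}\}}.\tag{4}$$

The case $k=1$ gives displays (6) and (7) of the source paper, and $k=2$ gives its displays (8) and (9). The constants there can be taken to be $C=C_1=2(b-a)$ and $C_2=1$. The additional bound (3) shows that $\mathsf M\ge30\,T^{(N-1)/k}/\delta$ samples suffice for confidence $1-\delta$.

**Reading the original statement.** The source paper prints $+\eta S_{t-1}$ in its formula for Algorithm 1. This is a misprint: its Algorithm 2 and its proof (displays (15) and (43) there) use $-\eta S_{t-1}$, as we do. Its deterministic bounds concern Algorithm 1, as its proof says. Finally, regret can be negative, so we put the positive part $x_+=\max\{x,0\}$ under the square root.

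## 3 Comparison with Earlier Proofs

The only earlier proof of the full theorem that we know is in the source paper. Dhanuka et al. (2026) follow the same route for exact integration with $k=1$.

| Step | Source paper | This paper |
|---|---|---|
| One threshold $z$ | Quoted, with proof omitted | Proved by one use of Jensen's inequality |
| All thresholds | Discretization, Hölder's inequality, passage to a limit | Convexity of $\exp$ |
| Mass near $p^*$ | Matrix form of the loss, three matrix estimates, volume of a ball cut by the simplex | A quadratic in one variable and a scaled simplex |
| Sampling | Moments of log-ratios at every round and threshold, then an $L^2$ perturbation bound | One use of Chebyshev's inequality |

One could shorten the second step by adapting the theorem of Korotin et al. (2019) on integral losses. That theorem is stated for finitely many experts, assumes the first step, and rests on a continuous form of Hölder's inequality. Here the step takes one line and holds for every prior.

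The largest saving is in the last row. Algorithm 2 does not have to imitate Algorithm 1. It only needs its sample to contain enough mixtures that turn out to be good.

## 4 Conclusion

The exact and sampled guarantees both follow from one inequality that holds for every prior. The two leading constants correspond to linear and quadratic bounds on the growth of the loss away from its minimizer. The additive constant does not depend on $N$, and for fixed $N$ a sample of size polynomial in $T$ suffices.

## AI use statement

This paper, including its proofs, was written by an AI model.

# Appendix

## A Proof of Theorem 1

After recording where the ideas come from, we state two lemmas and deduce the theorem from them. Both lemmas are then proved from the definitions.

### A.1 Literature Review and Motivation

Exponential weighting with a telescoping potential, and the mixability of the square loss (inequality (6) below), are due to Vovk (1990); see also Haussler et al. (1994). Our proof of (6) rearranges their curvature computation so that it verifies the explicit prediction directly. Keeping the learner's loss inside the exponential is the practice in defensive forecasting (Vovk, 2007).

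V'yugin & Trunov (2019; 2021) proved that CRPS is mixable and gave rule (2) for finitely many experts. Dzhamtyrova & Kalnishkan (2019) treated a continuum of linear experts. Korotin et al. (2019) showed that mixability passes to integrals without discretization. Our step (7) is their principle, with Hölder's inequality replaced by the convexity that underlies it.

Blum & Kalai (1999) analysed the portfolio of Cover (1991) by shrinking the simplex towards the optimum. They also proposed uniform sampling, justified by Chebyshev's inequality. Hazan et al. (2007) extended the shrinking argument to exp-concave losses. Their result does not give Theorem 1: it concerns a different forecaster, and the exp-concavity constant of CRPS is four times smaller than $\eta$. The scale $T^{-1/2}$ at an interior optimum is familiar from Laplace's method (Cover, 1991; Freund, 1996).

Our contribution is to fit these ideas into a short proof of the whole theorem. No result from these papers is assumed below.

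### A.2 Auxiliary results, and proof of Theorem 1

For $p\in\Theta$ and a prior $\mu$, define

$$W(p)=e^{-\eta(S_T(p)-S_T(p^*))}\in[e^{-2T},1],\qquad Z(\mu)=\int_\Theta W\,d\mu.\tag{5}$$

The range of $W$ follows from $0\le S_T(p^*)\le S_T(p)\le TD$.

**Lemma 2 (Any prior).** *For every prior $\mu$, the predictions (2) are CDFs, and $\mathrm{Reg}(\mu)\le-\frac D2\ln Z(\mu)$.*

**Lemma 3 (Uniform prior).** $Z(\pi)\ge e^{-2}\,T^{-(N-1)/k}$.

*Proof of Theorem 1.* Write $Z=Z(\pi)$. The two lemmas give

$$\mathrm{Reg}_T\le-\tfrac D2\ln Z\le B-D.$$

Next, $Z(\pi_{\mathsf M})=\frac1{\mathsf M}\sum_jW(v_j)$ is an average of independent variables. Each has mean $Z$, and variance at most $Z$ because $W^2\le W$. By Chebyshev's inequality,

$$\mathbb P\big(Z(\pi_{\mathsf M})<Z/2\big)\le\frac{Z/\mathsf M}{(Z/2)^2}=\frac4{\mathsf MZ}.$$

Outside this event, Lemma 2 applied to the realized prior $\pi_{\mathsf M}$ gives

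$$\mathrm{Reg}_{\mathsf M,T}\le-\tfrac D2\ln(Z/2)\le B-D+\tfrac D2\ln2\le B.$$

Bounding $Z$ from below by (5) and by Lemma 3 proves (3).

For (4), if $\epsilon^2\ge TD$ then the event is certain, because $\mathrm{Reg}_{\mathsf M,T}\le L_T\le TD$. Otherwise the minimum in (4) is less than $TD$, so the subtracted term exceeds $4Te^{4T}/\mathsf M\ge4e^{2T}/\mathsf M$. In that case (4) follows from (3). $\square$

### A.3 Proofs of auxiliary results

*Proof of Lemma 2.* Both integrals in (2) lie in $[e^{-2},1]$, so $0\le\hat F_t\le1$. The numerator is nonincreasing in $z$ and the denominator is nondecreasing, so $\hat F_t$ is nondecreasing. It equals $0$ for $z<a$ and $1$ for $z\ge b$, and it is right-continuous by bounded convergence. Hence it is a CDF.

**One threshold.** Fix $t$ and $z$, and let $\mathbb E$ denote the average over $p\sim\nu_t$. Put $X=F_t^{(p)}(z)$ and $f=\hat F_t(z)$. We claim that

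$$\mathbb E\,e^{2(f-\omega)^2-2(X-\omega)^2}\le1\qquad\text{for }\omega\in\{0,1\}.\tag{6}$$

Replacing $X$ by $1-X$ in (2) replaces $f$ by $1-f$. It therefore suffices to treat $\omega=0$ for an arbitrary random variable $X\in[0,1]$. Expanding $(1-X)^2$ turns (2) into

$$e^{4f}=\frac{\mathbb E\big[e^{-2X^2}e^{4X}\big]}{\mathbb E\,e^{-2X^2}},$$

so $e^{4f}$ is a weighted average of $e^{4X}$. The function $g(u)=e^{(\ln u)^2/8}$ satisfies $g(e^{4x})=e^{2x^2}$. It is convex on $(0,\infty)$, since $g''(u)=g(u)(\ln u-2)^2/(16u^2)$. Jensen's inequality for this weighted average gives

$$e^{2f^2}=g(e^{4f})\le\frac{\mathbb E\big[e^{-2X^2}g(e^{4X})\big]}{\mathbb E\,e^{-2X^2}}=\frac1{\mathbb E\,e^{-2X^2}},$$

which is (6) for $\omega=0$.

**All thresholds.** Let $h(p,z)$ be the exponent in (6) with $\omega=\mathbf 1\{z\ge y_t\}$. By (1), the convexity of $\exp$, and Fubini's theorem,

$$\mathbb E\,e^{\eta[\mathrm{CRPS}(\hat F_t,y_t)-\mathrm{CRPS}(F_t^{(p)},y_t)]}=\mathbb E\exp\Big(\frac1D\int_a^bh(p,z)\,dz\Big)\le\frac1D\int_a^b\mathbb E\,e^{h(p,z)}\,dz\le1.\tag{7}$$

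**All rounds.** Let $\Phi_t=\int_\Theta e^{\eta(L_t-S_t(p))}\,d\mu(p)$. By the definition of $\nu_t$, the left side of (7) is $\Phi_t/\Phi_{t-1}$. Therefore

$$e^{\eta\,\mathrm{Reg}(\mu)}Z(\mu)=\Phi_T\le\Phi_0=1.$$

Taking logarithms proves the lemma. $\square$

*Proof of Lemma 3.* Fix $q\in\Theta$. Since $F_t^{(p)}$ is linear in $p$, expanding the square in (1) gives

$$S_T\big(p^*+\lambda(q-p^*)\big)-S_T(p^*)=\alpha\lambda+\beta\lambda^2,\qquad\beta\ge0,\tag{8}$$

where $\alpha$ and $\beta$ do not depend on $\lambda$. Minimality of $p^*$ forces $\alpha\ge0$. If $k=2$, small negative values of $\lambda$ also give points of $\Theta$, which forces $\alpha=0$. Setting $\lambda=1$ shows that $\alpha+\beta\le TD$.

For either value of $k$, (8) is thus at most $\lambda^kTD$ when $0\le\lambda\le1$. Choose $\lambda=T^{-1/k}$, so that this bound equals $D$. Since $q$ was arbitrary, $W\ge e^{-2}$ throughout $(1-\lambda)p^*+\lambda\Theta$. This subset of $\Theta$ is a copy of the $(N-1)$-dimensional simplex scaled by $\lambda$, so its $\pi$-measure is $\lambda^{N-1}$. Hence $Z(\pi)\ge e^{-2}\lambda^{N-1}=e^{-2}\,T^{-(N-1)/k}$. $\square$
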